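\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\MIN}{\operatorname{MIN}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}

\subjclass[2020]{90C25, 49M27, 47J25, 26B25}
\keywords{Bregman divergence, Jensen gap, proximal gradient method, TEPROG, weak convergence}

\begin{document}
\title[A Short Convergence Proof for TEPROG]{A Short Convergence Proof for the Telescoping Bregmanian Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many optimization tasks ask for a minimizer of a smooth convex function plus a nonsmooth one. For this purpose Reem, Reich and De Pierro proposed a Bregmanian proximal gradient method which works on a growing family of subsets of the constraint set and needs no global Lipschitz constant. They obtained, in reflexive Banach spaces, a rate of convergence for the function values and the weak convergence of the iterates. In this note we prove the whole of their theorem, with the same constants, in little more than a page. The argument rests on the gap in Jensen's inequality and uses neither subdifferential calculus nor the theory of moduli of convexity. We also answer two questions on weak convergence which they left open.
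\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Objective functions of the form $F=f+g$, where $f$ is convex and smooth and $g$ is convex but possibly nonsmooth, are common in imaging, statistics and inverse problems. The proximal gradient method minimizes such a function by repeatedly linearizing $f$ and penalizing the distance to the previous iterate \cite{BT}. The penalty may be a Bregman divergence \cite{CT,Tseng}.

The classical analysis requires a single Lipschitz constant for $f'$. One way around this requirement is to measure the smoothness of $f$ against the divergence itself \cite{BBT,LFN,Nguyen}. Another is the method TEPROG of Reem, Reich and De Pierro \cite{RRD}. Its $k$-th step is confined to a set $S_k$ on which $f'$ is Lipschitz continuous, and these sets increase to the constraint set. The main result of that paper, \cite[Theorem 6.1]{RRD}, gives a rate of convergence for the function values and conditions for weak convergence. Its proof passes through six lemmas \cite[Lemmas 8.1--8.4, 8.6, 8.9]{RRD} and several results of the companion paper \cite{RRD2}.

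\subsection{Contributions}
We give a short, self-contained proof of every assertion of that theorem. The idea is to estimate the normalized gap in Jensen's inequality before passing to any derivative. Each convexity hypothesis of the theorem is a lower bound on this gap. The minimality of an iterate is an upper bound on it. The Bregman divergence is its limit. As a result, the basic inequality of the method takes one line, and the treatment of uniform convexity reduces to shrinking a segment.

The proof does not use the strict convexity of the Bregman function on its whole domain, and this answers the question in \cite[Remark 6.4]{RRD}. A separate short argument settles the question on weak convergence in $\ell_p$ raised in \cite[Example 7.5]{RRD}.

\subsection{Paper layout}
Section \ref{sec:Comparison} relates the proof to earlier ones. Sections \ref{sec:Notation} and \ref{sec:Method} contain the definitions and the method. The theorem is stated in Section \ref{sec:Theorem} and proved in Section \ref{sec:Proofs}. Closing comments appear in Section \ref{sec:Conclusions}, and the $\ell_p$ result is proved in the appendix (Section \ref{sec:Appendix}).

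\section{Further Comparison to the Literature}\label{sec:Comparison}
We know of no other published proof of \cite[Theorem 6.1]{RRD}. The short analyses in \cite{Chewi,LFN,Tseng,ZLS} concern a fixed feasible set in finite dimensions. The Banach space results in \cite{BC,Nguyen} assume an essentially smooth Bregman function. These arguments can nevertheless be adapted and combined, and the outcome is shorter than the proof in \cite{RRD}. We therefore compare our proof with this combination as well.

The first task is the one-step inequality (Lemma \ref{lem:Step} below), versions of which appear in \cite{BBT,BT,CT,Tseng}. It is usually derived from a first-order optimality condition for the subproblem, followed by the three-point identity of Chen and Teboulle \cite{CT}. In \cite{RRD} the optimality condition comes from the subdifferential sum rule, which needs a qualification condition. The works closest to our treatment are \cite{AKL,JGS}, where a Bregman divergence is attached to a nonsmooth function through its directional derivatives, which may be infinite. Our argument is a finite-difference form of that idea, in the spirit of the classical perturbation along a segment \cite[Chapter II]{ET}. It involves no derivative of $g$ of any kind. The fact that normalized Jensen gaps tend to the Bregman divergence is well known; see \cite{NB}.

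The second task is the rate. Here \cite{RRD} adds two differently weighted sums, as in \cite{BT}, and treats the case $F(x_1)=\infty$ separately. We use the familiar single sum, as in \cite[Theorem 2]{ZLS}, and claim no improvement on it. Lemma \ref{lem:WellDefined} is also standard.

The third task is the uniqueness of the weak cluster point. In \cite[Lemma 8.1]{RRD} and \cite[Theorem 2.8]{BC} two subsequences are compared, following Opial \cite{Opial}. We borrow instead the idea of an asymptotic center \cite{Edelstein}, which needs one subsequence and identifies the limit.

The last task is the clause on uniformly convex functions. In \cite{RRD} it rests on the quadratic growth of the modulus of convexity \cite[Lemma 3.3]{RRD2}, \cite[Proposition 3.5.1]{Zalinescu}, which is proved by choosing almost extremal triples and then iterating. The corresponding step in \cite{BC} quotes \cite[Theorem 3.5.10]{Zalinescu}. Linear growth is enough, however, and it follows from one application of convexity. A similar scaling is known for the modulus of total convexity \cite[Section 1.2]{BI}.

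Thus the outline of our proof is the classical one. The saving lies in the auxiliary theory which is no longer needed to carry it out.

\section{Notation and Definitions}\label{sec:Notation}

\subsection{Basic Notation and Assumptions}
Throughout, $X$ is a real reflexive Banach space. By a weak cluster point we mean the weak limit of a subsequence. We use two textbook facts \cite[Theorems 3.18 and 1.11]{Brezis}:
\begin{itemize}
\item every bounded sequence in $X$ has a weak cluster point;
\item every proper, convex and lower semicontinuous function on $X$ is the supremum of its continuous affine minorants, and hence is weakly lower semicontinuous.
\end{itemize}
We fix a convex and lower semicontinuous function $b:X\to\,]-\infty,\infty]$ which is G\^ateaux differentiable on $U:=\Int(\dom(b))\neq\emptyset$. Its derivative is \emph{weak-to-weak$^*$ sequentially continuous} on $U$ if $\langle b'(y_i),w\rangle\to\langle b'(y),w\rangle$ for all $w\in X$ whenever points $y_i\in U$ converge weakly to $y\in U$.

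\subsection{Jensen Gaps and Bregman Divergences}
Let $h$ be a function which is finite on the segment $[x,y]$ and let $\lambda\in\,]0,1[$. The \emph{Jensen gap} of $h$ is
\begin{equation}\label{eq:J}
\begin{split}
J_\lambda h(x,y)&:=\frac{\lambda h(x)+(1-\lambda)h(y)-h(\lambda x+(1-\lambda)y)}{\lambda}\\
&\phantom{:}=h(x)-h(y)-\frac{h(y+\lambda(x-y))-h(y)}{\lambda}.
\end{split}
\end{equation}
By the first expression, the gap is linear in $h$ and nonnegative for convex $h$. By the second, if $h$ is G\^ateaux differentiable at $y$, then
\begin{equation}\label{eq:B}
\lim_{\lambda\downarrow0}J_\lambda h(x,y)=B_h(x,y):=h(x)-h(y)-\langle h'(y),x-y\rangle .
\end{equation}
In particular, $B_h\geq0$ for convex $h$.

The \emph{Bregman divergence} is $B:=B_b$ on $\dom(b)\times U$. Its \emph{first type level-sets} are the sets $\{y\in U:B(x,y)\leq\gamma\}$, where $x\in\dom(b)$ and $\gamma\geq0$. It has the \emph{limiting difference property} if $B(x,y_i)-B(y,y_i)\to B(x,y)$ for all $x\in\dom(b)$ whenever points $y_i\in U$ converge weakly to $y\in U$.

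\subsection{Relative Uniform Convexity}
A \emph{gauge} is a function $\psi:[0,\infty[\,\to[0,\infty]$ which is positive on $]0,\infty[$. Given nonempty sets $A_1,A_2\subseteq\dom(b)$, we call $b$ \emph{uniformly convex relative to} $(A_1,A_2)$ with gauge $\psi$ if
\begin{equation}\label{eq:UC}
J_\lambda b(x,y)\geq(1-\lambda)\psi(\|x-y\|),\qquad x\in A_1,\ y\in A_2,\ \lambda\in\,]0,1[.
\end{equation}
This is the inequality of \cite[Definition 4.1]{RRD} divided by $\lambda$. When $A_1=A_2=A$, we call $b$ \emph{uniformly convex on} $A$. If also $\psi(t)=\mu t^2/2$ with $\mu>0$, we call it \emph{strongly convex on $A$ with parameter} $\mu$. Letting $\lambda\downarrow0$ in \eqref{eq:UC} gives
\begin{equation}\label{eq:Lower}
B(x,y)\geq\psi(\|x-y\|),\qquad x\in A_1,\ y\in A_2\cap U.
\end{equation}

\section{TEPROG: the Method and its Assumptions}\label{sec:Method}
Let $C\subseteq\dom(b)$ be closed and convex. Let $f:\dom(b)\to\R$ be convex and G\^ateaux differentiable on $U$, with a lower semicontinuous restriction to $C$. Let $g:C\to\,]-\infty,\infty]$ be proper, convex and lower semicontinuous. Put $F:=f+g$ on $C$, and extend $g$ and $F$ by $\infty$ outside $C$. Both extensions are proper, convex and lower semicontinuous.

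\begin{assumption}\label{as:Min}
The set $\MIN(F)$ of minimizers of $F$ satisfies $\emptyset\neq\MIN(F)\subseteq U$.
\end{assumption}

\begin{assumption}\label{as:Sets}
The set $C$ is the union of closed and convex sets $S_1\subseteq S_2\subseteq\cdots$, where $S_1$ meets each of $U$ and $\dom(g)$. On $S_k$ the function $b$ is strongly convex with parameter $\mu_k$, and $\mu_1\geq\mu_2\geq\cdots$.
\end{assumption}

\begin{assumption}\label{as:Lip}
For each $k$, the least Lipschitz constant $\Lambda_k$ of $f'$ on $S_k\cap U$ is finite.
\end{assumption}

For $L>0$, $x\in S_k$ and $y\in S_k\cap U$, define
\begin{equation}\label{eq:Q}
\begin{split}
Q_{L,k}(x,y)&:=f(y)+\langle f'(y),x-y\rangle+\frac{L}{\mu_k}B(x,y)+g(x)\\
&\phantom{:}=F(x)-B_f(x,y)+\frac{L}{\mu_k}B(x,y).
\end{split}
\end{equation}
Let $p_{L,k}(y)$ be the minimizer of $Q_{L,k}(\cdot,y)$ over $S_k$ (see Lemma \ref{lem:WellDefined}).

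\begin{assumption}\label{as:Interior}
All the points $p_{L,k}(y)$ belong to $U$.
\end{assumption}

\begin{alg}[TEPROG]
Choose $x_1\in S_1\cap U$ and $L_1>0$. For $k\geq2$, put $x_k:=p_{L_k,k}(x_{k-1})$, where $L_k$ is selected by one of two rules.
\begin{itemize}
\item \emph{Lipschitz rule:} $L_k$ is any number such that $L_k\geq\max\{L_{k-1},\Lambda_k\}$.
\item \emph{Backtracking rule:} for a fixed $\eta>1$, $L_k$ is the first of the numbers $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\ldots$ for which the resulting point $x_k$ satisfies
\begin{equation}\label{eq:Accept}
F(x_k)\leq Q_{L_k,k}(x_k,x_{k-1}).
\end{equation}
\end{itemize}
\end{alg}

Finally, $(\tau_k)_{k=1}^\infty$ denotes any sequence such that $\tau_k\geq L_k$ for all $k$.

\begin{remark}
This is the framework of \cite[Section 5]{RRD} without a few requirements that we do not need: the strict convexity of $b$ on $\dom(b)$, the restrictions on $L_1$, the monotonicity of $(\tau_k)$, and the exclusion of singletons. The condition $x_1\in U$ is implicit in the backtracking version there, since $x_2$ is otherwise undefined.
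\end{remark}

\section{The Convergence Theorem and a Complement}\label{sec:Theorem}
The following statement contains \cite[Theorem 6.1]{RRD}. The ``in particular'' clauses of that theorem are obtained by combining Parts (III) and (IV).

\begin{thm}\label{thm:Main}
Under the assumptions of Section \ref{sec:Method}, and with either step size rule, the following assertions hold.
\begin{enumerate}[(I)]
\item Let $x_{\min}\in\MIN(F)$ and let $k_0$ be any index such that $x_{\min}\in S_{k_0}$. Then
\begin{equation}\label{eq:Rate}
F(x_{k+1})-F(x_{\min})\leq\frac{\tau_{k+1}B(x_{\min},x_{k_0})}{(k+1-k_0)\mu_{k+1}},\qquad k\geq k_0.
\end{equation}
\item The values $F(x_k)$ tend to $\min F$ provided that
\begin{equation}\label{eq:Growth}
\lim_{k\to\infty}\frac{\tau_k}{k\mu_k}=0.
\end{equation}
\item Suppose that \eqref{eq:Growth} holds and that $B$ has the limiting difference property. Then $(x_k)$ converges weakly to a point of $\MIN(F)$ in each of these cases:
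\begin{enumerate}[(a)]
\item the first type level-sets of $B$ are bounded;
\item $U$ is bounded;
\item for each $x\in C$ there is $r_x\geq0$ such that $U_x:=\{y\in U:\|y\|\geq r_x\}$ is nonempty and $b$ is uniformly convex relative to $(\{x\},U_x)$ with a gauge $\psi_x$ which tends to $\infty$ at $\infty$.
\end{enumerate}
\item If $b'$ is weak-to-weak$^*$ sequentially continuous on $U$, then $B$ has the limiting difference property. If $b$ is uniformly convex on $U$, then Condition \textup{(c)} holds.
\end{enumerate}
\end{thm}

For $b=\frac12\|\cdot\|_p^2$ on $\ell_p$ with $1<p<2$, the derivative $b'$ is not weak-to-weak$^*$ sequentially continuous. For this reason weak convergence was left open in \cite[Example 7.5]{RRD}. The next result, which plays no part in the proof of Theorem \ref{thm:Main}, shows that it holds.

\begin{prop}\label{prop:lp}
Under the assumptions of Section \ref{sec:Method}, let $X=\ell_p$ with $1<p<2$ and let $b=\frac12\|\cdot\|_p^2$. If \eqref{eq:Growth} holds, then $(x_k)$ converges weakly to a point of $\MIN(F)$.
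\end{prop}

\section{Proofs}\label{sec:Proofs}
We first check that the method is well defined.

\begin{lem}\label{lem:WellDefined}
For $L>0$ and $y\in S_k\cap U$, the function $Q_{L,k}(\cdot,y)$ has exactly one minimizer $z$ over $S_k$, and $g(z)<\infty$. If $L\geq\Lambda_k$, then $F(z)\leq Q_{L,k}(z,y)$. Consequently, backtracking terminates, and \eqref{eq:Accept} holds under both rules.
\end{lem}

\begin{proof}
By \eqref{eq:Lower}, we have $(L/\mu_k)B(x,y)\geq\frac L2\|x-y\|^2$ on $S_k$. Since $g$ has a continuous affine minorant, the proper, lower semicontinuous and strictly convex function $Q_{L,k}(\cdot,y)$ has bounded sublevel sets. A weak cluster point of a minimizing sequence is therefore its unique minimizer $z$, and $g(z)<\infty$.

Let $L\geq\Lambda_k$ and $d:=z-y$. By Assumption \ref{as:Interior}, $[y,z]\subseteq S_k\cap U$. The function $s\mapsto B_f(y+sd,y)$ vanishes at $0$, and on $[0,1]$ its derivative is $\langle f'(y+sd)-f'(y),d\rangle\leq Ls\|d\|^2$. Hence $B_f(z,y)\leq\frac L2\|d\|^2\leq(L/\mu_k)B(z,y)$, which by \eqref{eq:Q} is the claim.
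\end{proof}

The next lemma is the one-step inequality. We write $t_k:=\mu_k/L_k$ and note that $(t_k)$ is nonincreasing.

\begin{lem}\label{lem:Step}
For all $k\geq2$ and $x\in S_k\cap\dom(g)$,
\begin{equation}\label{eq:Step}
t_k\bigl(F(x_k)-F(x)\bigr)\leq B(x,x_{k-1})-B(x,x_k).
\end{equation}
\end{lem}

\begin{proof}
The function $q:=t_kQ_{L_k,k}(\cdot,x_{k-1})$ is $b$ plus a convex function, and it is finite on $[x,x_k]\subseteq S_k$. Since $x_k$ minimizes $q$, its difference quotient at $x_k$ in \eqref{eq:J} is nonnegative. Thus
\[
q(x)-q(x_k)\ \geq\ J_\lambda q(x,x_k)\ \geq\ J_\lambda b(x,x_k)\ \xrightarrow[\lambda\downarrow0]{}\ B(x,x_k).
\]
Finally, $q(x)\leq t_kF(x)+B(x,x_{k-1})$ by \eqref{eq:Q}, and $q(x_k)\geq t_kF(x_k)$ by \eqref{eq:Accept}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:Main}]
\emph{Parts (I) and (II).} Taking $x=x_{k-1}$ in \eqref{eq:Step}, for $k\geq3$, shows that $F(x_2)\geq F(x_3)\geq\cdots$. Taking $x=x_{\min}$ and summing, we therefore get
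\[
(k+1-k_0)\,t_{k+1}\bigl(F(x_{k+1})-F(x_{\min})\bigr)
\leq\sum_{i=k_0+1}^{k+1}t_i\bigl(F(x_i)-F(x_{\min})\bigr)\leq B(x_{\min},x_{k_0}).
\]
Since $t_{k+1}\geq\mu_{k+1}/\tau_{k+1}$, this gives \eqref{eq:Rate}. Under \eqref{eq:Growth} its right-hand side tends to $0$.

\smallskip
\emph{Part (III).} Each $x\in\MIN(F)$ lies in $S_k$ for all large $k$. By \eqref{eq:Step}, the nonnegative sequence $(B(x,x_k))$ is then eventually nonincreasing, so it has a finite limit $\beta(x)$. Moreover, every weak cluster point of $(x_k)$ lies in $\MIN(F)\subseteq U$, by Part (II) and the weak lower semicontinuity of $F$.

Fix $x\in\MIN(F)$. Since $(B(x,x_k))$ is bounded, so is $(x_k)$. This is clear in Cases (a) and (b). In Case (c) it follows from \eqref{eq:Lower}, which gives $\psi_x(\|x-x_k\|)\leq B(x,x_k)$ whenever $\|x_k\|\geq r_x$.

Let $z$ be any weak cluster point. The limiting difference property, applied to a subsequence converging weakly to $z$, yields
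\[
\beta(x)-\beta(z)=B(x,z),\qquad x\in\MIN(F).
\]
For $x\neq z$ the right-hand side is positive by \eqref{eq:Lower}, because $x$ and $z$ lie in a common $S_k$. Hence $z$ is the unique minimizer of $\beta$ over $\MIN(F)$. The bounded sequence $(x_k)$ thus has a single weak cluster point, and so it converges weakly to that point.

\smallskip
\emph{Part (IV).} The first assertion follows by letting $i\to\infty$ in
\[
B(x,y_i)-B(y,y_i)=b(x)-b(y)-\langle b'(y_i),x-y\rangle .
\]
For the second, let $\psi$ be a gauge of $b$ on $U$. Given $x\in C$, $y\in U$ and $\lambda\in\,]0,1[$, put $t:=\|x-y\|$, $m:=\max\{2,t\}$ and $w:=\lambda x+(1-\lambda)y\in U$. Shrink the segment $[x,y]$ towards $w$ by setting
\[
\tilde x:=w+(x-w)/m,\qquad \tilde y:=w+(y-w)/m .
\]
These points lie in $U$, their distance is $t/m$, and $\lambda\tilde x+(1-\lambda)\tilde y=w$. Convexity gives $b(x)-b(w)\geq m(b(\tilde x)-b(w))$, and likewise for $y$. Therefore
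\[
J_\lambda b(x,y)\geq m\,J_\lambda b(\tilde x,\tilde y)\geq(1-\lambda)\,m\,\psi(t/m).
\]
So Condition (c) holds with $r_x:=0$ and the gauge $\psi_x(t):=m\psi(t/m)$, which equals $t\psi(1)$ for $t\geq2$.
\end{proof}

\section{Conclusions}\label{sec:Conclusions}
We have derived the convergence theorem for TEPROG from the Jensen gap, one-variable calculus and two textbook facts of functional analysis. Once the iterates are defined, the Lipschitz continuity of $f'$ matters only through \eqref{eq:Accept}. The limiting difference property is used once, to single out the weak cluster point. Proposition \ref{prop:lp} shows that this step can sometimes be carried out without it, and it would be interesting to know for which Bregman functions this is possible.

\section{Appendix}\label{sec:Appendix}

\begin{proof}[\bf Proof of Proposition \ref{prop:lp}]
For $y=(y_j)\in\ell_p$, put $Ty:=(|y_j|^{p-1}\sign(y_j))_{j=1}^\infty\in X^*$. Then $\|Ty\|=\|y\|^{p-1}$, $\langle Ty,y\rangle=\|y\|^p$ and $b'(y)=\|y\|^{2-p}Ty$. The map $T$ is weakly sequentially continuous, since in $\ell_p$ and in its dual weak convergence means bounded coordinatewise convergence. We have
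\begin{equation}\label{eq:Blp}
B(x,y)=\tfrac12\|x\|^2-\|y\|^{2-p}\langle Ty,x\rangle+\tfrac12\|y\|^2\geq\tfrac12(\|x\|-\|y\|)^2 .
\end{equation}
The first paragraph of the proof of Part (III) uses only \eqref{eq:Growth}. Hence $\beta$ is defined on $\MIN(F)$ and all weak cluster points are minimizers. By \eqref{eq:Blp}, $(x_k)$ is bounded. It remains to show that any two weak cluster points $z_1,z_2$ coincide.

After thinning and relabelling the two subsequences, we may assume that $\|x_k\|$ tends along them to $r_1$ and $r_2$ respectively, where $r_1\leq r_2$. Put $c_i:=\|z_i\|\leq r_i$ and $\xi_i:=r_i^{2-p}Tz_i$. Computing $\beta(x)$ from \eqref{eq:Blp} along both subsequences gives
\begin{equation}\label{eq:Delta}
\langle\xi_2-\xi_1,x\rangle=\delta:=\tfrac12(r_2^2-r_1^2),\qquad x\in\MIN(F).
\end{equation}
Let $D:=\|\xi_2\|-\|\xi_1\|=r_2^{2-p}c_2^{p-1}-r_1^{2-p}c_1^{p-1}$. Since $\langle\xi_i,z_i\rangle=\|\xi_i\|c_i$, the choices $x=z_2$ and $x=z_1$ in \eqref{eq:Delta} yield $c_2D\leq\delta\leq c_1D$.

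If $r_1<r_2$, then $\delta>0$, so $D>0$ and $c_2\leq c_1\leq r_1$. This leads to the contradiction
\[
\delta\leq c_1D\leq r_1^p\bigl(r_2^{2-p}-r_1^{2-p}\bigr)\leq r_1r_2-r_1^2<\delta .
\]
Hence $r_1=r_2$, and \eqref{eq:Delta} gives $r_1^{2-p}\langle Tz_2-Tz_1,z_2-z_1\rangle=0$. If $r_1=0$, then $z_1=z_2=0$. Otherwise $z_1=z_2$ because $s\mapsto|s|^{p-1}\sign(s)$ is strictly increasing.
\end{proof}

\end{document}
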